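# The Sample Complexity of Orthogonal Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much orthogonal weights can guarantee about generalization. Consider bias-free ReLU networks with $L$ orthogonal $d\times d$ weight matrices, a unit readout vector, and inputs of unit norm. No class of 1-Lipschitz functions shatters more than a bounded number of such inputs with a fixed margin above $1/\sqrt2$. We prove that for every margin below $1/\sqrt2$ and every $\varepsilon>0$, orthogonal networks shatter $Ld^{2-\varepsilon}$ points, with feature maps that are nearly isometric on these points. This holds for large $d$ and for all depths from a subpolynomial threshold up to any fixed polynomial in $d$. It nearly matches the number of weights, whereas known lower bounds at a constant normalized margin are linear in $d$. For data on a sphere of large enough dimension $k$ and for polynomial depth, we prove that the sample complexity at a small margin $\gamma$ is $\min\{\Theta(1/\gamma)^k,\,Ld^2\}$, up to a factor $d^{\varepsilon}$ and a logarithm. In the worst case, therefore, orthogonality, isometry and margin together guarantee essentially nothing beyond covering the data or counting the parameters. The proofs construct an error-correcting code that orthogonal layers decode with vanishing loss of norm.

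## 1 Introduction

Deep neural networks (DNNs) often generalize from fewer examples than they have weights. A prominent explanation replaces the number of weights by the margin and the singular values of the weight matrices [5, 6, 7]. Networks with orthogonal weight matrices, called OrthDNNs by Jia *et al.* [1], are the natural test case. Their product of spectral norms is one at every depth, every weight matrix is perfectly conditioned, and the margin is a certified radius of robustness [2, 3].

Jia *et al.* give a generalization bound with two terms. The first depends on how far the feature map is from an isometry, and is smallest when all singular values equal one. The second depends on a covering number of the data and is exponential in their dimension. This leaves open the question that motivates the approach. *Does an orthogonal, nearly isometric network with a large margin need substantially fewer examples than it has weights?*

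For width $d$ and depth $L$, the known upper bounds are of order $Ld^2$ or larger, while known lower bounds for spectrally bounded networks at a constant margin are of order $d$. There is reason to hope that the truth is near $Ld$, the number of neurons. A typical entry of an orthogonal matrix has size $d^{-1/2}$, and no later layer can amplify it.

We show that the answer is nevertheless negative, even at the largest margin that geometry permits. The labels are stored as codewords in dense weight matrices, and later layers decode the label that the input asks for. The difficulty is that the layers are nonexpansive, so a distance lost during decoding is never recovered. We use a code with several levels of priority. Its decoder transfers the norm released at each level to messages decoded earlier, and wastes only a vanishing fraction.

### 1.1 Relations with existing works

#### 1.1.1 Upper bounds for spectrally regularized DNNs

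Algorithmic robustness [4] gives bounds in terms of covering numbers of the data [1, 5]. For orthogonal weights, the bounds of Bartlett *et al.* [6] (with zero reference matrices) and Neyshabur *et al.* [7] require $\tilde O(L^3d^2/\gamma^2)$ examples at margin $\gamma$. Shamir [8] has recently proved a width-free bound in terms of products of consecutive stable ranks, which becomes $\tilde O(Ld^2)$ for OrthDNNs at constant accuracy. Our results show that the quadratic dependence on $d$ in these bounds is necessary, and so is a linear dependence on $L$.

#### 1.1.2 Lower bounds and memorization

Without norm constraints, the VC dimension of deep ReLU networks is at least of the order of the number of weights [12]. That result gives no constant normalized margin. Under spectral norm constraints, Golowich *et al.* [9] show a dependence on the width for vector-valued outputs. Vardi *et al.* [10] shatter $\Omega(d/\gamma^2)$ points with one hidden layer of width $d$. Daniely and Granot [11] shatter $\tilde\Omega(d^2)$ points of norm $\sqrt d$, which corresponds to a normalized margin of about $d^{-1/2}$.

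The geometry of the data matters. By the law of robustness of Bubeck and Sellke [13], our networks fit random labels with a constant margin on only $\tilde O(Ld)$ uniformly random points of the sphere in $\mathbb R^d$.

#### 1.1.3 Expressivity of 1-Lipschitz networks

Goujon [14] and Murari *et al.* [15] prove that ReLU networks with biases and spectral norms at most one approximate all 1-Lipschitz maps when their size is unrestricted. Our question concerns networks of a given size. We share with [14] the principle that many small projections lose little norm. It is familiar from Moreau's sweeping process [16] and the quantum Zeno effect [17].

#### 1.1.4 Error-correcting codes

Recovering one message bit from many small views of a codeword is the subject of locally decodable codes [18]. Our code is a recursive product of Reed–Solomon codes. Its protection of different messages at different rates is taken from the priority encoding of Albanese *et al.* [19]. What we add is a nested arrangement of these codes and a decoder that almost preserves the Euclidean norm.

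### 1.2 Contributions

- We prove that OrthDNNs shatter $Ld^{2-\varepsilon}$ points at every margin below the threshold $1/\sqrt2$, with nearly isometric features (Theorem 3.1). This determines their sample complexity up to a factor $d^{\varepsilon}$, for all learning algorithms.
- We prove that on a $k$-dimensional sphere, the capacity of OrthDNNs follows the covering number of the data until it reaches the number of weights (Theorem 3.2).
- We give a method for computing with square orthogonal layers without biases. It applies to ReLU, leaky ReLU, absolute value and MaxMin activations.

## 2 Problem Statement

### 2.1 Notations of deep neural networks

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[n]=\{1,\dots,n\}$, and $C$ for absolute constants. Fix $\alpha\in[-1,1)$ and let $g(z)=\max(z,\alpha z)$ act coordinatewise. The choice $\alpha=0$ gives ReLU. A network consists of a feature map $T$ and a readout:
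$$Tx=g(W_L\,g(\cdots g(W_1x))),\qquad f(x)=\langle v,Tx\rangle,\qquad W_l\in\mathbb R^{d\times d}.$$
Let $\mathcal S_{d,L}$ be the class of such $f$ with $\|v\|\le1$ and all $\|W_l\|\le1$. The class $\mathcal O_{d,L}\subset\mathcal S_{d,L}$ of OrthDNNs has $\|v\|=1$ and all $W_l$ orthogonal. These maps are 1-Lipschitz and positively homogeneous. Their margins are therefore already normalized in the sense of [6].

### 2.2 Margins and sample complexity

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^d$.

**Definition 1 (Shattering).** A class $\mathcal F$ shatters a finite set $X$ with margin $\gamma$ if, for every $y:X\to\{\pm1\}$, some $f\in\mathcal F$ satisfies $y(x)f(x)\ge\gamma$ on $X$. The largest size of such a set $X\subseteq\mathcal X$ is $\mathrm{fat}_\gamma(\mathcal F,\mathcal X)$.

**Definition 2 (Minimax error).** Consider the distributions on $\mathcal X\times\{\pm1\}$ for which some $f\in\mathcal F$ satisfies $yf(x)\ge\gamma$ almost surely. We write $\mathcal E_m(\mathcal F,\mathcal X,\gamma)$ for the infimum, over all learning algorithms given $m$ independent examples, of the worst expected test error on these distributions.

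**Definition 3 ($\delta$-isometry, as in [1]).** A map $T$ is a $\delta$-isometry on $X$ if $\big|\|Tx-Tx'\|-\|x-x'\|\big|\le\delta$ for all $x,x'\in X$.

The following facts are standard. Here $\mathcal N_r(\mathcal X)$ is the covering number at radius $r$.

**Theorem 2.1.** *Let $0<\gamma\le1$ and $B=\min\{\mathcal N_{\gamma/2}(\mathcal X),\,CLd^2\log(2L/\gamma)\}$.*

1. *We have $\mathrm{fat}_\gamma(\mathcal S_{d,L},\mathcal X)\le B$ and $\mathcal E_m(\mathcal S_{d,L},\mathcal X,\gamma)\le 2B/m$.*
2. *If $\gamma>1/\sqrt2$, then $\mathrm{fat}_\gamma(\mathcal S_{d,L},\mathcal X)\le2\gamma^2/(2\gamma^2-1)$.*
3. *If $\mathrm{fat}_\gamma(\mathcal F,\mathcal X)\ge N\ge2$, then $\mathcal E_m(\mathcal F,\mathcal X,\gamma)\ge\frac1{16}\min\{1,N/m\}$.*

Appendix A gives the short proofs. Our aim is to show that the first bound is nearly attained by the subclass $\mathcal O_{d,L}$.

## 3 Sample complexity of orthogonal deep neural networks

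Lemma 3.1 replaces layers by norm-preserving motions in the nonnegative orthant. Lemmas 3.2–3.4 use these motions to operate on words over finite alphabets. Lemma 3.5 stores about $d^2$ letters in a few layers, and Lemma 3.6 repeats this along the depth. Lemma 3.7 decodes one label from a stored word. Section 3.3 combines them.

### 3.1 Computing with orthogonal layers

**Definition 4 (Pulse and routine).** A *pulse* is a skew-symmetric matrix $K$. It *carries* $x$ to $x'$ if there are a set $I$ of coordinates and a differentiable path $x(\tau)\ge0$, $\tau\in[0,1]$, from $x$ to $x'$ and supported in $I$, such that
$$\dot x_i=(Kx)_i\quad(i\in I),\qquad (Kx)_i\le0\quad(i\notin I).\tag{1}$$
We call $(Kx)_i$ the *drive* of coordinate $i$. The pulse is *idle* on $x$ if $Kx=0$. A *routine* is a finite sequence of steps, each a pulse or a permutation of coordinates.

A path of another duration is obtained by rescaling $K$. Pulses on disjoint sets of coordinates combine into a single pulse, whose norm is the largest of their norms. A routine that carries $x$ to $x'$ carries $ax$ to $ax'$ for every $a\ge0$.

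**Lemma 3.1.** *Consider a routine with $Z$ steps whose pulses have norm at most $\kappa$, where $\kappa\ge1$. For every integer $J\ge1$ there is a feature map $T$ with at most $ZJ$ orthogonal layers and the following property. If the routine carries a unit vector $x\ge0$ to $x'$, with at most $Z'$ pulses that are not idle, then*
$$\|Tx-x'\|\le C_\alpha Z'\kappa^2/J.$$

The proof is in Appendix B. Idle pulses cause no error, which will allow the depth to be used efficiently.

**Definition 5 (Cell and word).** A *cell* with alphabet $S$ is a block of $|S|$ coordinates. It holds the letter $s$ with *mass* $w$ if it equals $\sqrt w\,e_s$. A *flag* is a cell with a one-letter alphabet. A *word* of length $n$ and mass $w$ consists of $n$ cells of mass $w/n$ each.

Masses are always known in advance, and a routine never depends on the letters held by its input. New coordinates start at zero, and coordinates not listed as outputs end at zero. A routine on words of length $n$ has *cost* $Z$ if it has at most $Z$ steps, has pulses of norm at most $Z$, and uses at most $nZ$ coordinates. The notation $\mathrm{poly}$ refers to a polynomial with absolute degree and coefficients.

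**Lemma 3.2 (Gathering and copying).**

1. *Let some cells hold letters $s_i\in S_i$, and let $\phi_i:S_i\to S$ be maps whose fibers have size at most $\varphi$. Suppose that all $\phi_i(s_i)$ equal a common letter $s$. For each $\theta\in[0,1]$, a pulse of norm at most $2\sqrt\varphi$ moves the fraction $\theta$ of the mass of each cell into one new cell holding $s$.*
2. *A pulse of norm at most $2$ turns a cell into $n$ cells that hold the same letter and share its mass equally.*

The proof is in Appendix C. In particular, we can *relabel* a cell, that is, replace its letter by any function of that letter without losing mass.

The next lemma is the main operation. A message $\mu$ is spread over a word by a code, and each cell also holds an unrelated letter $r_p$. We write a function of the whole message into every cell and keep the letters $r_p$.

**Lemma 3.3 (Annotation).** *Let $M,S_1,S_2,R$ be finite sets, and let $c_p:M\to S_1$ and $F_p:M\to S_2$ for $p\in[n]$. Let $0<\theta\le1$ and $0\le\rho_1,\rho_2\le\theta/10$. Suppose that for all $\mu\ne\mu'$,*
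$$\#\{p:c_p(\mu)=c_p(\mu')\}\le\rho_1n,\qquad \#\{p:c_p(\mu)=c_p(\mu'),\ F_p(\mu)\ne F_p(\mu')\}\le\rho_2n.\tag{2}$$
*Define matrices with rows indexed by $M$:*
$$E_1(\mu;p,c)=\frac{\mathbf 1[c=c_p(\mu)]-\rho_1}{\sqrt n},\qquad E_2(\mu;p,c,f)=\frac{\mathbf 1[c=c_p(\mu),\ f\ne F_p(\mu)]-\rho_2}{\sqrt n}.$$
*Then a routine carries every word $(c_p(\mu),r_p)_p$ of mass $1$, with $\mu\in M$ and $r_p\in R$, to the word $(c_p(\mu),F_p(\mu),r_p)_p$ of mass $1-\theta$ and a flag of mass $\theta$. Its cost is*
$$\mathrm{poly}\big(\theta^{-1},|S_1|,|S_2|,|R|,|M|/n,\log|M|,\|E_1\|,\|E_2\|\big).$$

The proof is in Appendix D. The following operation is needed only for data of low dimension.

**Lemma 3.4 (Separation).** *Let $x_\mu\in\mathbb R^k$, $\mu\in M$, be nonnegative unit vectors with pairwise inner products at most $1-\eta$, where $0<\eta\le1/2$. Then $\lceil2/\eta\rceil$ pulses of norm at most $3\sqrt{|M|}$ carry each $(x_\mu,1,0)\in\mathbb R^k\times\mathbb R\times\mathbb R^M$ to $(ax_\mu,z,ue_\mu)$. The numbers $a,z,u$ do not depend on $\mu$, and $u^2\ge\eta/3$.*

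The proof is in Appendix E.

### 3.2 Storing and decoding labels

Let $n$ and $Q\ge32$ be powers of two. Let $M$ be the largest space $\mathbb F_Q^b$ with at most $n$ elements, so that $|M|>n/Q$. Label the positions $p\in[n]$ by vectors $\xi_p\in M$, using each vector equally often. From now on, $c$ denotes the Hadamard code
$$c_p(\mu)=\langle\xi_p,\mu\rangle\in\mathbb F_Q.$$

**Lemma 3.5 (One table).** *Suppose that $|S|\ge2$ and $n\ge(Q|S|)^4$. For arbitrary maps $F_p:M\to S$, there is a routine of cost $\mathrm{poly}(Q,|S|,|R|,\log n)$ with the following effect. It carries every word $(c_p(\mu),r_p)_p$ of mass $1$, with $r_p\in R$, to the word $(c_p(\mu),F_p(\mu),r_p)_p$ of mass $(1-20/Q)^2$ and a flag.*

The proof is in Appendix F. The table has $n|M|\ge n^2/Q$ arbitrary entries, while the cost depends on $n$ only through $\log n$.

To use many tables, we introduce an address $\ell\in\{0,1\}^H$, where $H\le s\log_2|M|$. We pad it with zeros and split it, linearly over $\mathbb F_2$, into pieces $\ell_1,\dots,\ell_s\in M$.

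**Lemma 3.6 (Many tables).** *Under the assumptions of Lemma 3.5, let $F^\ell_p:M\to S$ be arbitrary maps. There is a routine that carries every word*
$$\big(c_p(\ell_1),\dots,c_p(\ell_s),c_p(i),r_p\big)_p,\qquad \ell\in\{0,1\}^H,\ i\in M,\ r_p\in R,$$
*of mass $1$ to the word $(F_p^\ell(i),r_p)_p$ of mass $(1-20/Q)^{2H+2}$ and a flag. For some $Z=\mathrm{poly}(Q^{s+1},|S|,|R|,H,\log n)$, it has at most $2^HZ$ steps, has pulses of norm at most $Z$, and uses at most $nZ$ coordinates. On each such input, at most $Z$ pulses are not idle.*

The proof is in Appendix G.

We now define the code in which the labels are stored. Let $A,h\ge2$ be powers of two, and put
$$n_l=2^h(64Ah)^l,\qquad q=n_1,\qquad \mathbb F=\mathbb F_q,\qquad\Sigma=\mathbb F^h,\qquad\Lambda=q^{5Ah^2}.$$

**Definition 6 (Spreading map).** The map $\mathrm{Spr}:(\mathbb F^{Ah})^{n_{l-1}}\to\Sigma^{n_l}$ cuts its input into groups of $2^h$ letters and produces $q$ letters from each group, as follows.

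1. Take a complete binary tree whose leaves have height $1$ and whose root has height $h$. Place two letters of the group at the root and one at every other node.
2. Read the contents of each node $v$, padded with zeros, as the coefficients of a polynomial $P_v$ over $\mathbb F$ of degree less than $2Ah$.
3. Index the $q$ output positions by $\mathbb F$ and divide them equally among the leaves. A node *owns* the positions of the leaves below it. At height $r$ there are $2^r\cdot64Ah$ of these.
4. At position $p$, output the values $P_v(p)$ for the $h$ nodes $v$ that own $p$.

Nodes near the root are few and strongly protected, while nodes near the leaves are many and weakly protected. The redundancy of one application is only $O(h)$, although the loss of mass in decoding will be $2^{-h}$.

Let $D\subset\mathbb F$ be an additive subgroup of size $A$, and identify $\pm1$ with two letters of $\Sigma$. For $y:D^l\to\{\pm1\}$, write $y_a=y(a,\cdot)$.

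**Definition 7 (Data word and query word).** For $y:D^l\to\{\pm1\}$, $j\in D^l$ and $\omega\in\Sigma^{n_0}$, define $U_l(y),V_l(j,\omega)\in\Sigma^{n_l}$ recursively. At level zero, $U_0(y)=(y,\dots,y)$ and $V_0=\omega$. For $j=(a,j')$,
$$U_l(y)=\mathrm{Spr}\Big(\big((U_{l-1}(y_{a'})_p)_{a'\in D}\big)_p\Big),\qquad V_l(j,\omega)=\mathrm{Spr}\Big(\big(a,V_{l-1}(j',\omega)_p,0,\dots,0\big)_p\Big).$$

The query word does not depend on the labels and is additive in $(j,\omega)$. Its part $\omega$ will keep inputs with the same label apart.

**Lemma 3.7 (Decoding).** *There is a routine of cost $\mathrm{poly}(\Lambda,t)$ that carries every word $\big(U_t(y)_p,V_t(j,\omega)_p\big)_{p\in[n_t]}$ of mass $1$ to the word $(y(j),\omega_p)_{p\in[n_0]}$ of mass $(1-2^{-h})^t$ and a flag.*

The proof is in Appendix H.

### 3.3 Main results on sample complexity

**Theorem 3.1.** *Fix $0<\varepsilon<1$, $0<\gamma<1/\sqrt2$ and $\delta>0$. Let $d$ be sufficiently large, and suppose that*
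$$\exp\big((\log\log d)^{8/\varepsilon+4}\big)\le L\le d^{1/\varepsilon}.$$
*Then $\mathcal O_{d,L}$ shatters a set $X$ of at least $Ld^{2-\varepsilon}$ unit vectors with margin $\gamma$.*

*Moreover, each labeling is realized as $f_0\circ T$, where $T$ is an orthogonal feature map that is a $\delta$-isometry on $X$, and $f_0$ is an OrthDNN that does not depend on the labeling.*

*Proof.* Implied constants may depend on $\varepsilon$ and $\alpha$.

*Parameters.* Let $h$ be the least power of two with $2^h\ge\log^2d$, and put $Q=2^h$. Let $A$ be the least power of two with $A\ge(64h)^{8/\varepsilon}$. Let $t$ be the largest integer with $n:=n_t\le d^{1-\varepsilon/8}$. Then $h=O(\log\log d)$, $t\le\log d$, and
$$\log^2d\le Q\le\Lambda,\qquad\log\Lambda=O\big((\log\log d)^{8/\varepsilon+3}\big).\tag{3}$$
In particular, $\Lambda=d^{o(1)}$ and $n=d^{1-\varepsilon/8-o(1)}$. Since $(64h)^t\le A^{t\varepsilon/8}\le d^{\varepsilon/8}$, we have
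$$|M|A^t\ge\frac nQ\cdot\frac{n}{2^h(64h)^t}\ge d^{2-3\varepsilon/8-o(1)}.\tag{4}$$
Put $s=\lceil2/\varepsilon\rceil$. Lemma 3.6 then applies with $S=R=\Sigma$ to every $H\le\log_2L$, and gives $Z=\Lambda^{O(1)}$ uniformly in $H$. We choose $H$ below.

*Inputs.* The points are indexed by $\iota=(\ell,i,j)\in\{0,1\}^H\times M\times D^t$. This is a vector space over $\mathbb F_2$ of dimension $O(\log d)$. Use the bits of $\iota$ as the coefficients of a polynomial over $\mathbb F$. Evaluate it at $n_0=2^h$ distinct points and pad the values with zeros, to obtain $\omega(\iota)\in\Sigma^{n_0}$. Distinct indices give words that agree in a fraction $O(1/\log d)$ of the positions.

Let $x(\iota)$ be the word of mass $1$ with letters
$$\lambda_p(\iota)=\big(c_p(\ell_1),\dots,c_p(\ell_s),\,c_p(i),\,V_t(j,\omega(\iota))_p\big),\qquad p\in[n].\tag{5}$$
These nonnegative unit vectors do not depend on the labels.

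*Routine.* Given labels $y(\iota)$, apply Lemma 3.6 with the tables $F_p^\ell(i)=U_t(y(\ell,i,\cdot))_p$, and then apply Lemma 3.7. This carries $x(\iota)$ to a vector $x'(\iota)$ consisting of flags and the word $(y(\iota),\omega(\iota)_p)_p$. The mass of this word is
$$w=(1-20/Q)^{2H+2}(1-2^{-h})^t=1-O(1/\log d).$$
One further pulse, from Lemma 3.2, gathers the word into a two-letter cell holding $y(\iota)$. The readout $v=(e_{+1}-e_{-1})/\sqrt2$ then gives $y(\iota)\sqrt{w/2}$.

*Network.* The routine uses $n\Lambda^{O(1)}\le d$ coordinates and has $2^H\Lambda^{O(1)}$ steps. Its pulses have norm $\Lambda^{O(1)}$, and only $\Lambda^{O(1)}$ of them are not idle on a given input. Apply Lemma 3.1 with $J=\Lambda^{O(1)}$, separately to the last pulse and to the steps before it. This gives $f_0$ and $T$, with total error at most $1/\Lambda$ and total depth at most $2^H\Lambda^{C_1}$. The constant $C_1$ does not depend on $H$.

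Let $H$ be the largest integer with $2^H\Lambda^{C_1}\le L$. It is nonnegative by (3). Identity layers at the input, which fix nonnegative vectors, bring the depth to exactly $L$. By (4), the number of indices is
$$2^H|M|A^t\ge L\,d^{2-3\varepsilon/8-o(1)}\ge Ld^{2-\varepsilon}.$$
The margin is at least $\sqrt{w/2}-1/\Lambda=1/\sqrt2-o(1)$.

*Isometry.* For $\iota\ne\iota'$, the choice of $\omega$ gives $\|x'(\iota)-x'(\iota')\|\ge\sqrt2-o(1)$. The map $T$ is 1-Lipschitz and the inputs are nonnegative unit vectors, so
$$\sqrt2-o(1)\le\|Tx(\iota)-Tx(\iota')\|\le\|x(\iota)-x(\iota')\|\le\sqrt2.$$
Thus the inputs are distinct, and $T$ is a $\delta$-isometry on them for large $d$. ∎

We next turn to the manifold setting of [1]. Let $\mathbb S^k$ be the unit sphere of the first $k+1$ coordinates of $\mathbb R^d$. Its covering number at radius $\gamma/2$ is at most $(C/\gamma)^k$.

**Theorem 3.2.** *For every $0<\varepsilon<1$ there are positive constants $c_0,k_0,d_0$ with the following property. If $d\ge d_0$, $d^\varepsilon\le L\le d^{1/\varepsilon}$, $k_0\le k<d$ and $0<\gamma\le c_0$, then*
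$$d^{-\varepsilon}\min\Big\{\Big(\frac{c_0}\gamma\Big)^k,\,Ld^2\Big\}\le\mathrm{fat}_\gamma(\mathcal O_{d,L},\mathbb S^k)\le\min\Big\{\Big(\frac C\gamma\Big)^k,\,CLd^2\log\frac{2L}\gamma\Big\}.$$

*Proof.* The upper bound follows from Theorem 2.1. For the lower bound, we map a packing of the sphere to the words (5), losing only a constant factor in the margin.

*Reductions.* It suffices to treat $k\le k^*=\lceil\log_2(Ld^2)\rceil$, with some constant $c_1$ in place of $c_0$. Larger $k$ then follows with $c_0=c_1/2$, because $\mathbb S^{k^*}\subset\mathbb S^k$ and $2^{k^*}\ge Ld^2$. By increasing $\gamma$ if necessary, we may also assume that $(c_1/\gamma)^k\le Ld^2$.

Fix an integer $\nu\ge2$ with $(2+1/\varepsilon)/\nu\le\varepsilon/20$. Choose $k_0\ge2\nu$ so large that the last assumption implies
$$c_1/\gamma\le d^{\varepsilon/(100\nu)}.\tag{6}$$

Take the construction of Theorem 3.1 with exponent $\varepsilon/2$, margin $1/2$, width $\lfloor d/2\rfloor$ and depth $\lfloor L/2\rfloor$. Its words have length $n\le d^{1-\varepsilon/16}$ and an alphabet of size $d^{o(1)}$. Its index space has $2^{b_0}$ elements, where $Ld^{2-2\varepsilon/3}\le2^{b_0}\le Ld^2$. Each map $\lambda_p$ in (5) is additive.

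*Inputs.* Put $k'=\lfloor k/\nu\rfloor\ge2$. By comparison of volumes, there is an absolute constant $c_2\in(0,1]$ such that, for $\rho\le1$, the nonnegative part of the unit sphere of $\mathbb R^{k'}$ contains at least $(c_2/\rho)^{k'-1}$ points at pairwise distance at least $\rho$. Set $\rho=c_2\gamma/c_1$.

Let $b$ be the largest integer with $2^b\le(c_1/\gamma)^{k'-1}$ and $\nu b\le b_0$. Choose such points $z_\mu$ for $\mu\in\mathbb F_2^b$. Our inputs are the unit vectors
$$\Big(\frac{z_{\mu_1}}{\sqrt{2\nu}},\dots,\frac{z_{\mu_\nu}}{\sqrt{2\nu}},\frac1{\sqrt2},0,\dots,0\Big)\in\mathbb S^k.$$
We have $2^b\le d^{\varepsilon/20}$. By (6), the number of inputs is
$$2^{\nu b}\ge2^{-\nu}\min\{(c_1/\gamma)^{k-2\nu},2^{b_0}\}\ge d^{-\varepsilon}(c_1/\gamma)^k.$$
Embed the tuples $(\mu_1,\dots,\mu_\nu)$ linearly in the index space, as $\iota=\iota_1(\mu_1)+\dots+\iota_\nu(\mu_\nu)$.

*Conversion to words.* Copy the constant coordinate into $\nu$ flags. Apply Lemma 3.4 to each block, with $\eta=\rho^2/2$. This produces cells holding $\mu_1,\dots,\mu_\nu$, with equal masses of at least $\rho^2/(12\nu)$. Copy each of these cells $n$ times, and relabel the $p$-th copy of the $a$-th cell to $\lambda_p(\iota_a(\mu_a))$.

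At each position $p$ there are now $\nu$ cells of equal mass. Gather half of their mass into a flag. After normalization, the vectors representing two different tuples of letters have inner product at most $1-1/\nu$. Lemma 3.4 therefore produces one cell holding the whole tuple. Relabel it to the sum of the tuple, which is $\lambda_p(\iota)$. We obtain $\sqrt w\,x(\iota)$ with $w\ge c(\nu)\rho^2$, together with a remainder on other coordinates.

*Size and margin.* This routine has $O(\rho^{-2})$ pulses of squared norm at most $d^{\varepsilon/20+o(1)}$. It uses $nd^{\varepsilon/20+o(1)}\le d/2$ coordinates. By Lemma 3.1 and (6), it is realized with error at most $\sqrt w/4$ at depth
$$\rho^{-5}d^{\varepsilon/20+o(1)}\le d^{\varepsilon/10+o(1)}\le L/2.$$
Follow it by the network of Theorem 3.1, acting on the word and on fresh coordinates, with identity weights on the remainder. Pad the depth as before. By homogeneity, the margin is at least $\sqrt w/2-\sqrt w/4$. This is at least $\gamma$ when $c_1$ is small enough in terms of $\nu$. ∎

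**Remark.** Both theorems extend to the MaxMin activation [3]. MaxMin maps the pair $(z,-z)/\sqrt2$ to $(|z|,-|z|)/\sqrt2$. Hence an orthogonal MaxMin network of twice the width simulates the case $\alpha=-1$ exactly.

### 3.4 Implications for spectral regularization

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, the following statements hold.*

1. *If $\mathcal X$ is the unit ball, then for every $m\ge1$,*
$$\frac1{16}\min\Big\{1,\frac{Ld^{2-\varepsilon}}m\Big\}\le\mathcal E_m(\mathcal O_{d,L},\mathcal X,\gamma)\le\mathcal E_m(\mathcal S_{d,L},\mathcal X,\gamma)\le\frac{CLd^2\log(2L/\gamma)}m.$$
2. *Give $X$ the uniform distribution and any labels. For every sample of size $m$, some OrthDNN has margin $\gamma$ on the sample, features that are $\delta$-isometric on all of $X$, and test error at least $1-m/(Ld^{2-\varepsilon})$.*

*Proof.* The first statement combines Theorems 2.1 and 3.1. For the second, apply Theorem 3.1 to the labeling that is correct on the sample and wrong elsewhere. ∎

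Thus, in this range of depths, requiring all singular values to equal one improves the worst-case guarantee by at most a factor $d^{\varepsilon}$ and a logarithm over bounding only the largest one. No distribution-free margin bound can use the number of neurons, or the sum of stable ranks, as its complexity term. This remains true whatever its dependence on the margin and on the degree of isometry.

Theorem 3.2 shows that the covering term of [1] reflects a real obstruction. It also shows that nearly the full capacity is reached at a constant margin in dimension $k=O(\log d)$.

**Remark.** Suppose that the largest singular value of each layer is $1$ and has multiplicity $r$, while the other singular values are prescribed arbitrarily. Direct sums of our matrices with diagonal ones shatter $Lr^{2-\varepsilon}$ points, provided that $r$ and $L$ satisfy the assumptions of Theorem 3.1. No condition on the rest of the spectrum removes this capacity.

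## 4 Conclusion

We have shown that OrthDNNs of polynomial depth have sample complexity $Ld^{2\pm o(1)}$ at every fixed margin below $1/\sqrt2$. On spheres, their capacity is governed by the smaller of the covering number and the number of weights.

The results are asymptotic, and the required width is very large. They concern worst-case distributions, so they are consistent with the empirical gains reported in [1]. They imply that a substantially stronger guarantee must use further properties of the data or of the trained solution. We leave open whether $d^{\varepsilon}$ can be replaced by a polylogarithmic factor, and whether the same capacity occurs at constant depth and constant margin.

## Appendix A. Proof of Theorem 2.1

*Part 1.* We construct a family $\mathcal H$ of classifiers with $\log_2|\mathcal H|\le B$, such that every labeled set separated with margin $\gamma$ by $\mathcal S_{d,L}$ is classified correctly by a member of $\mathcal H$.

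Oppositely labeled points in such a set are at least $2\gamma$ apart. So one choice is the family of all classifiers that are constant on each part of a partition of $\mathcal X$ into $\mathcal N_{\gamma/2}(\mathcal X)$ sets of diameter at most $\gamma$.

For the other choice, round $v$ and each $W_l$ to a net of radius $r=\gamma/(2L+2)$ in the relevant unit ball. This changes $f$ by at most $\gamma/2$, and leaves at most $(3/r)^{Ld^2+d}$ networks. Take their signs.

A shattered set of size $N$ requires $2^N\le|\mathcal H|$. A member of $\mathcal H$ consistent with the sample has error above $u$ with probability at most $|\mathcal H|e^{-mu}$. Its expected error is therefore at most $(1+\log|\mathcal H|)/m$.

*Part 2.* Shattered points satisfy $4\gamma^2\binom N2\le\sum_{i<j}\|x_i-x_j\|^2\le N^2$, which gives the bound.

*Part 3.* Put probability $p=1/\max(m,N)$ on each of $N-1$ shattered points and the rest on the last one. Choose their labels independently and uniformly. Each of the first $N-1$ points is absent from the sample with probability $(1-p)^m\ge1/4$, and is then misclassified with probability $1/2$. The expected error is at least $(N-1)p/8\ge Np/16$. ∎

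## Appendix B. Proof of Lemma 3.1

A permutation is realized exactly on nonnegative vectors by one layer. Replace each pulse $K$ by $J$ layers with the orthogonal weight matrix $e^{\Delta K}$, where $\Delta=1/J$. These layers fix every $x\ge0$ on which $K$ is idle. All layers are 1-Lipschitz, so it suffices to bound the error of one pulse started at its exact input.

Let $\Pi$ be the projection onto the coordinates in $I$. By (1), $\dot x=\Pi K\Pi x$. Hence $\|x(\tau)\|=1$, $\|\dot x\|\le\kappa$ and $\|\ddot x\|\le\kappa^2$. The vector $\psi=Kx-\dot x$ is nonpositive and supported outside $I$. It satisfies $\|\psi\|\le\kappa$ and $\|\dot\psi\|\le\kappa^2$.

Put $\vartheta=\alpha/(1-\alpha)$, so that $1+\vartheta>0$ and $\alpha(1+\vartheta)=\vartheta$. Let $\tilde x=x+\Delta\vartheta\psi$. Since $K$ is skew-symmetric, we have $\|e^{\Delta K}-\mathrm{Id}\|\le\Delta\kappa$ and $\|e^{\Delta K}-\mathrm{Id}-\Delta K\|\le\Delta^2\kappa^2/2$. Therefore
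$$e^{\Delta K}\tilde x(\tau)=x(\tau+\Delta)+\Delta(1+\vartheta)\psi(\tau+\Delta)+O_\alpha(\Delta^2\kappa^2).$$
The first term is nonnegative, the second is nonpositive, and their supports are disjoint. The activation maps their sum to $\tilde x(\tau+\Delta)$. Summing over the $J$ layers, and using $\|\tilde x-x\|\le\Delta|\vartheta|\kappa$ at both ends, gives the error $O_\alpha(\kappa^2/J)$. ∎

## Appendix C. Proof of Lemma 3.2

*Part 1.* Let cell $i$ have coordinates $x_{i,c}$ and mass $w_i$, and assume that $w=\sum_iw_i>0$. Let $u$ be the new cell. Define the skew-symmetric drives
$$u_{s'}:\ \sum_i\sqrt{w_i/w}\sum_{c\in\phi_i^{-1}(s')}x_{i,c},\qquad\qquad x_{i,c}:\ -\sqrt{w_i/w}\;u_{\phi_i(c)}.$$
The path $x_{i,s_i}=\sqrt{w_i}\cos\tau$, $u_s=\sqrt w\sin\tau$, with all other coordinates zero, satisfies (1). Stop when $\sin^2\tau=\theta$, at a time at most $\pi/2$. The rows for different $s'$ have disjoint supports and squared norm at most $\varphi$, which gives the norm bound.

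*Part 2.* Let $u$ be the given cell. Give the new coordinate $x_{p,s}$ the drive $u_s/\sqrt n$, and give $u_s$ the drive $-\sum_px_{p,s}/\sqrt n$. Run for time $\pi/2$. ∎

## Appendix D. Proof of Lemma 3.3

The input coordinates are $a_{pcr}$ and the output coordinates are $b_{pcfr}$. We add a cell $(u_{\mu'})_{\mu'\in M}$ and a flag $z$. Along the paths below, only the following coordinates can be nonzero:
$$a_{p,c_p(\mu),r_p}=\bar a/\sqrt n,\qquad b_{p,c_p(\mu),F_p(\mu),r_p}=\bar b/\sqrt n,\qquad u_\mu=u,\qquad z.$$
Initially $\bar a=1$ and $\bar b=u=z=0$. Put $\lambda=\sqrt{2\theta/5}$.

*First pulse: identifying the message.* Use the drives
$$u_{\mu'}:\ \sum_{p,c,r}E_1(\mu';p,c)\,a_{pcr},\qquad z:\ \frac{1-\rho_1}{\sqrt n}\sum_{p,c,r}a_{pcr},$$
$$a_{pcr}:\ -\sum_{\mu'}E_1(\mu';p,c)\,u_{\mu'}-\frac{1-\rho_1}{\sqrt n}\,z.$$
On the support, they give
$$\dot u=\dot z=(1-\rho_1)\bar a,\qquad\dot{\bar a}=-(1-\rho_1)(u+z).$$
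So $\bar a=\cos\chi$ and $u=z=(\sin\chi)/\sqrt2$, where $\chi=\sqrt2(1-\rho_1)\tau$. Stop when $u=z=\lambda$. Since $2\lambda^2<1$, this happens with $\chi<\pi/2$, and hence before time $2$.

By (2), the drive of $u_{\mu'}$ is nonpositive for $\mu'\ne\mu$. The drive of an empty $a$-coordinate is at most $(\rho_1u-(1-\rho_1)z)/\sqrt n\le0$. Thus (1) holds. At the end, $\bar a=a_0:=\sqrt{1-2\lambda^2}$.

*Second pulse: writing the annotation.* Put $\beta=2\rho_2/\lambda$, so that $\beta\le\lambda/2$. Use the drives
$$a_{pcr}:\ -\sum_fb_{pcfr},\qquad b_{pcfr}:\ a_{pcr}-\frac2\lambda\sum_{\mu'}E_2(\mu';p,c,f)\,u_{\mu'}-\frac\beta{\sqrt n}\,z,$$
$$u_{\mu'}:\ \frac2\lambda\sum_{p,c,f,r}E_2(\mu';p,c,f)\,b_{pcfr},\qquad z:\ \frac\beta{\sqrt n}\sum_{p,c,f,r}b_{pcfr}.$$
On the support, they give
$$\dot{\bar a}=-\bar b,\qquad\dot{\bar b}=\bar a+\beta(u-z),\qquad\dot u=-\beta\bar b,\qquad\dot z=\beta\bar b.$$
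Let $\Omega=\sqrt{1+2\beta^2}$ and $G(\tau)=a_0(1-\cos\Omega\tau)/\Omega^2$. The solution is
$$\bar a=a_0-G,\qquad\bar b=\dot G,\qquad u=\lambda-\beta G,\qquad z=\lambda+\beta G.$$
Stop when $\bar a$ first vanishes, which occurs when $\cos\Omega\tau=-2\beta^2$ and $\Omega\tau<\pi$. Until then, $0\le\bar a\le1$, $\bar b\ge0$ and $z\ge u\ge\lambda/2$.

We check the coordinates outside the support. Empty $a$-coordinates have zero drive. The drive of $u_{\mu'}$, for $\mu'\ne\mu$, is nonpositive by (2). The drive of an empty $b_{pcfr}$ is
$$a_{pcr}-\frac{2u}{\lambda\sqrt n}\,\mathbf 1[c=c_p(\mu),\ f\ne F_p(\mu)]+\frac{\beta(u-z)}{\sqrt n}.$$
This is nonpositive if $a_{pcr}=0$. Otherwise $c=c_p(\mu)$ and $r=r_p$, so $f\ne F_p(\mu)$. The drive is again nonpositive, because $\bar a\le1\le2u/\lambda$. Thus (1) holds.

The output word now has mass
$$\bar b^2=(1-2\lambda^2)(1-2\beta^2)\ge1-\tfrac52\lambda^2=1-\theta.$$

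*Collecting the flag.* Use Lemma 3.2 to move the mass in excess of $1-\theta$ into a flag. Reduce the cell $u$ to a flag by $\lceil\log_2|M|\rceil$ relabelings, each with fibers of size at most two. Gather these two flags and $z$ into one. Pulses preserve the norm, so its mass is $\theta$.

No duration or mass depends on $\mu$ or on the $r_p$. The routine uses $O(n|S_1||S_2||R|+|M|)$ coordinates and $O(\log(2|M|))$ pulses. Each pulse has norm
$$O\big(\theta^{-1/2}(|S_1||S_2||R|)^{1/2}(1+\|E_1\|+\|E_2\|)\big).\qquad∎$$

## Appendix E. Proof of Lemma 3.4

Suppose that the current state is $(a_0x_\mu,z_0,u_0e_\mu)$, with $0<a_0\le1\le z_0$ and $u_0\ge0$. Put $\beta=(1-\eta)a_0/z_0\le1$. Writing $x$ for the first block, use the drives
$$u_{\mu'}:\ \langle x_{\mu'},x\rangle-\beta z,\qquad x:\ -\sum_{\mu'}u_{\mu'}x_{\mu'},\qquad z:\ \beta\sum_{\mu'}u_{\mu'}.$$
Consider the path $(ax_\mu,z,ue_\mu)$ and put $G=a-\beta z$. Then
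$$\dot a=-u,\qquad\dot z=\beta u,\qquad\dot u=G,\qquad\dot G=-(1+\beta^2)u,\qquad G(0)=\eta a_0.$$
Stop at the first zero of $G$, which occurs by time $\pi/2$. Until then all coordinates are nonnegative, $a$ decreases, and $z$ increases. For $\mu'\ne\mu$, the drive of $u_{\mu'}$ is at most $(1-\eta)a-\beta z\le0$. So (1) holds, and the pulse has norm at most $(\pi/2)\sqrt{2|M|}$.

The quantity $G^2+(1+\beta^2)u^2$ is constant. The final values $a_1,u_1$ therefore satisfy
$$a_0-a_1=\frac{\eta a_0}{1+\beta^2}\ge\frac{\eta a_0}2,\qquad u_1^2-u_0^2=\eta a_0(a_0-a_1)\ge\frac\eta2(a_0^2-a_1^2).$$
Start from $(a,z,u)=(1,1,0)$ and repeat this $\lceil2/\eta\rceil$ times. Then $a\le e^{-1}$, and the second inequality telescopes to $u^2\ge\frac\eta2(1-e^{-2})\ge\eta/3$. ∎

## Appendix F. Proof of Lemma 3.5

We apply Lemma 3.3 with $\theta=20/Q$ and $\rho_1=1/Q$. Distinct Hadamard codewords agree in exactly $n/Q$ positions. Hence $E_1E_1^\top=(1-1/Q)\mathrm{Id}$, and $\|E_1\|\le1$.

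First consider a random table $G$, whose entries $G_p(\mu)$ are independent and uniform in $S$. Put
$$\zeta=\sqrt{2(\log n)/n}\le1/Q,\qquad\rho_2=(1-1/|S|)/Q+\zeta\le\theta/10.$$
By Hoeffding's inequality, the second condition in (2) fails for a given pair with probability at most $e^{-2n\zeta^2}=n^{-4}$.

The entry $\sqrt n\,E_2(\mu;p,c,f)$ equals
$$\Big(1-\frac1{|S|}\Big)\Big(\mathbf 1[c=c_p(\mu)]-\frac1Q\Big)-\mathbf 1[c=c_p(\mu)]\Big(\mathbf 1[f=G_p(\mu)]-\frac1{|S|}\Big)-\zeta.$$
Fix $(c,f)$ and regard these three terms as $|M|\times n$ matrices. The first has norm at most $\sqrt n\,\|E_1\|\le\sqrt n$. The third has norm at most $\zeta n=\sqrt{2n\log n}$. The second has independent centered entries bounded by one, and at most $n$ rows. Such a matrix has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [20, Theorem 4.4.5].

Call a table *good* if it satisfies (2) and $\|E_2\|\le C'\sqrt{Q|S|\log n}$, for a suitable absolute constant $C'$. A random table fails to be good with probability at most $n^{-2}+2Q|S|e^{-n}<1/2$.

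Identify $S$ with a cyclic group. For the given table $F$, both $G$ and $F-G$ are uniformly distributed. Hence there is a $G$ for which both are good. Apply Lemma 3.3 with $G$, and then with $F-G$, including the first annotation in $r_p$. Relabel each cell so as to replace the two annotations by their sum, and gather the two flags. ∎

## Appendix G. Proof of Lemma 3.6

Reserve disjoint blocks of coordinates $\mathcal B_0,\dots,\mathcal B_H$. Each $\mathcal B_e$ contains an input register, an output register for a word and a flag, and auxiliary coordinates.

For every address prefix $\pi$ of length $e$, we construct a routine acting only on $\mathcal B_e,\dots,\mathcal B_H$. It takes an input of mass $1$ in $\mathcal B_e$ whose address begins with $\pi$. It returns the required word, with mass $(1-20/Q)^{2(H-e+1)}$, and a flag in the output register of $\mathcal B_e$.

For $e=H$, apply Lemma 3.5 with the table $F^\pi$ and the message $i$. Then relabel to discard the Hadamard letters.

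For $e<H$, proceed as follows.

1. Use Lemma 3.5 to append bit $e+1$ of the address to every letter. This bit is a function of one piece of the address. The coordinates of the resulting word split into two sectors according to the bit. One sector holds a rescaled input word, and the other is zero.
2. For $\beta=0,1$ in turn, swap sector $\beta$ with the input register of $\mathcal B_{e+1}$. Run the routine of the prefix $\pi\beta$. Then swap the output register of $\mathcal B_{e+1}$ with an empty register $Y_\beta\subset\mathcal B_e$.
3. Regard $Y_0$ and $Y_1$ together as cells whose letters are tagged by $\beta$. Relabel to forget the tag, and gather the flags.

On the branch with the wrong value of $\beta$, the blocks $\mathcal B_{e+1},\dots,\mathcal B_H$ are zero, so every pulse of that branch is idle.

Let $Z_0=\mathrm{poly}(Q^{s+1},|S|,|R|,\log n)$ bound the cost of the operations at one prefix, excluding recursive calls. The routine of the empty prefix has at most $2^{H+1}Z_0$ steps and uses at most $(H+1)nZ_0$ coordinates. On a given input, at most $(H+1)Z_0$ pulses are not idle. ∎

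## Appendix H. Proof of Lemma 3.7

Put $\eta=2^{-h}$. It suffices to carry the level-$l$ word for $(y,(a,j'),\omega)$ to the level-$(l-1)$ word for $(y_a,j',\omega)$, multiplying its mass by $1-\eta$ and leaving the rest in flags. We repeat this $t$ times and gather all the flags at the end.

The trees of Definition 6 are treated in parallel. Rescale so that the $q$ cells of one tree have total mass $1$. The *message* of a node is its pair of polynomials, one from the data word and one from the query word. It is an element of $\mathbb F^{4Ah}$. For each position $p'$ whose letter was placed at that node, the message determines $a$, and hence determines the required letter
$$\big(U_{l-1}(y_a)_{p'},\ V_{l-1}(j',\omega)_{p'}\big).\tag{7}$$

*Schedule.* Set
$$w_{h+1}=1,\qquad w_h=1-\eta,\qquad w_r=(1-\eta)(1-2^{-r})\quad(1\le r<h),$$
and let $\theta_r=1-w_r/w_{r+1}$. Then $\theta_r=2^{-r}$ for $r\in\{h-1,h\}$, and $\theta_r=2^{-r-1}/(1-2^{-r-1})$ for smaller $r$. In all cases, $2^{-r-1}\le\theta_r\le1$.

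We run stages $r=h,h-1,\dots,1$ and maintain the following invariant. Before stage $r$, each position holds its original letter and the messages of all nodes of height greater than $r$ that own it. These cells have equal masses, with sum $w_{r+1}$.

*One stage.* Let $v$ have height $r$. All positions owned by $v$ hold the same tuple $\pi$ of messages of its strict ancestors. Split their coordinates into sectors, one for each possible value of $\pi$. Exactly one sector is nonzero.

Apply Lemma 3.3 in every sector, with separate auxiliary coordinates. The message is that of $v$, and the code letter at position $p$ is the pair of values of its two polynomials. The annotation is the message itself, and $r_p$ is the rest of the original letter. Two distinct messages agree at fewer than $2Ah$ positions. Their fraction of agreement is thus less than
$$\frac{2Ah}{2^r\cdot64Ah}=\frac{2^{-r-1}}{16}\le\frac{\theta_r}{10}.$$
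So the lemma applies with $\theta=\theta_r$ and $\rho_1=\rho_2=\theta_r/10$. Empty sectors remain zero, and the invariant passes to the next stage.

The flags of the sectors of $v$ together form a cell holding $\pi$. If $r<h$, this cell therefore determines the message of the parent of $v$. Gather these cells from two siblings into one cell holding the message of their parent. Only the flag of the root, of mass $\eta$, is left unused. After stage $1$, gather the positions of each leaf into one cell holding the message of that leaf.

*Masses.* The root receives $w_h-w_{h-1}=2(1-\eta)2^{-h}$. For $1\le r<h-1$, each of the $2^{h-r-1}$ nodes of height $r+1$ receives
$$\frac{w_{r+1}-w_r}{2^{h-r-1}}=(1-\eta)2^{-h}.$$
Each leaf receives $w_1/2^{h-1}=(1-\eta)2^{-h}$. Copy the cell of the root into two cells. We now have $2^h$ cells of equal mass, one for each letter of the group, and their total mass is $1-\eta$. Relabel them to the letters (7).

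*Cost.* The alphabet of each position, the message set and the number of sectors all have size at most $q^{4Ah^2+2h}\le\Lambda$. Bounding the norms of $E_1$ and $E_2$ by their Frobenius norms gives $\Lambda^{O(1)}$. Nodes of equal height own disjoint positions, and there are $h\le\Lambda$ stages. One level therefore has cost $\Lambda^{O(1)}$ on words of length $n_l\le n_t$, and the $t$ levels have cost $\mathrm{poly}(\Lambda,t)$. ∎
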